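\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title[A short proof of a universal truncation error bound]{A SHORT PROOF OF THE UNIVERSAL TRUNCATION ERROR BOUND IN REGULAR SAMPLING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the Olenko--Pog\'any upper bound for the error of the time shifted, truncated Whittaker--Kotel'nikov--Shannon sum on the Bernstein class $B^q_{\boldsymbol\pi,d}$. A convolution identity lowers the Plancherel--P\'olya constant enough for the tail of the sinc series to be estimated by $|\sin|\le1$ alone. The bound follows in every dimension, with a smaller constant, and for all $1<q<\infty$ whatever the truncation sizes. The sharp sinc inequality behind the original proof is not needed, but it also receives a short proof in its original range of exponents.
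\end{abstract}

\maketitle

\section{\bf Introduction}

Let $B^q_{\boldsymbol\pi,d}$ be the Bernstein class of entire functions on $\mathbb C^d$ which have exponential type at most $\pi$ in each variable and belong to $L^q(\mathbb R^d)$. Throughout, $1<q<\infty$, $p^{-1}+q^{-1}=1$ and $\mathbb N=\{1,2,\dots\}$. Put $\sinc t=\sin(\pi t)/(\pi t)$, $\sinc 0=1$. The Whittaker--Kotel'nikov--Shannon (WKS) formula reads
\begin{equation}\label{wks}
f(\mathbf x)=\sum_{\mathbf n\in\mathbb Z^d}f(\mathbf n)S(\mathbf x,\mathbf n),
\qquad S(\mathbf x,\mathbf n):=\prod_{j=1}^d\sinc(x_j-n_j).
\end{equation}
Given $\mathbf N\in\mathbb N^d$, keep only the nodes in the moving window
$\mathfrak J_{\mathbf x}=\{\mathbf n\in\mathbb Z^d:|x_j-n_j|\le N_j,\ 1\le j\le d\}$. The resulting error is
\[
T_{\mathbf N,d}(f;\mathbf x):=f(\mathbf x)-\sum_{\mathbf n\in\mathfrak J_{\mathbf x}}f(\mathbf n)S(\mathbf x,\mathbf n).
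\]

Olenko and Pog\'any bounded this error uniformly in $\mathbf x$ without assuming any decay rate for $f$. They found the sharp bound for $q=2$ in \cite{OP07}. The main theorem of \cite{OP} (Theorem~5 there) states that if
\begin{equation}\label{range}
q\ge1+\big(\pi^2(\widetilde N+1/2)^2-2\big)^{-1},\qquad \widetilde N:=\min_jN_j,
\end{equation}
then every $f\in B^q_{\boldsymbol\pi,d}$ satisfies
\begin{equation}\label{target}
\|T_{\mathbf N,d}(f;\cdot)\|_\infty\le C(\mathbf N,d,q)\,\|f\|_q .
\end{equation}
Here
\begin{equation}\label{const}
C(\mathbf N,d,q):=\frac{2^{1+1/p}}{\pi}\,\mathfrak C_p^{(d-1)/p}\,\mathfrak B_{d,q}^{1/q}
\Big(\sum_{j=1}^d\lambda(p;N_j)\Big)^{1/p},
\end{equation}
where
\begin{gather*}
\lambda(p;N):=\sum_{k=N}^\infty\frac1{(2k+1)^p},\qquad
\mathfrak B_{d,q}:=\Big(\frac{8(e^{q\pi/2}-1)}{q\pi^2}\Big)^d,\\
\mathfrak C_p:=\begin{cases}1+\big(\frac2\pi\big)^p\frac p{p-1},&1<p<2,\\[1mm] 1,&p\ge2.\end{cases}
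\end{gather*}

The proof in \cite{OP} uses H\"older's inequality to separate the samples from the sinc functions. The samples are handled by the Plancherel--P\'olya inequality \cite{PP}, which supplies $\mathfrak B_{d,q}$. Most of the work goes into showing that the tail
\[
\mathfrak h_{p,N}(x):=\sum_{n\in\mathbb Z:\ |x-n|>N}|\sinc(x-n)|^p
\]
is largest at $x=1/2$. This takes Lemmas 2--4 and Theorem~4 of \cite{OP}, and it is the source of the restriction \eqref{range}.

The purpose of this note is to prove \eqref{target} without solving that extremal problem. Replacing $|\sin|$ by $1$ in the tail costs a factor $3/2$ in the final bound. A direct proof of the Plancherel--P\'olya inequality on $\mathbb Z^d$ gains more than $3/2$. So \eqref{target} holds with a smaller constant and without \eqref{range}; see Theorem~\ref{main}.

\section{\bf Plancherel--P\'olya inequality on the integer lattice}

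We quote two classical qualitative facts about entire functions.
\begin{itemize}
\item[(i)] Every $f\in B^q_{\boldsymbol\pi,d}$ is bounded on $\mathbb R^d$ \cite[Chapter~3]{Nik}.
\item[(ii)] (Paley--Wiener) Every $f\in B^2_{\boldsymbol\pi,d}$ has the form
$f(\mathbf x)=\int_Qg(\boldsymbol\xi)e^{i\mathbf x\cdot\boldsymbol\xi}\dd\boldsymbol\xi$, where $Q=[-\pi,\pi]^d$ and $g\in L^2(Q)$ \cite[Chapter~III, \S4]{SW}.
\end{itemize}
The numbers $S(\mathbf x,\mathbf n)$ are the Fourier coefficients of $\boldsymbol\xi\mapsto e^{i\mathbf x\cdot\boldsymbol\xi}$ on $Q$. Hence Parseval's identity gives \eqref{wks} for $f\in B^2_{\boldsymbol\pi,d}$, with absolute convergence, and also
\begin{equation}\label{one}
\sum_{n\in\mathbb Z}\sinc^2(x-n)=1\qquad(x\in\mathbb R).
\end{equation}
A standard approximation shows that the $L^2$--theory is all we need.

\begin{lemma}\label{red}
Let $\Phi(f)$ be a continuous function of the values of $f$ at finitely many fixed points of $\mathbb R^d$, and let $c\ge0$. If $\Phi(f)\le c\|f\|_q$ holds on $B^q_{\boldsymbol\pi,d}\cap B^2_{\boldsymbol\pi,d}$, then it holds on $B^q_{\boldsymbol\pi,d}$.
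\end{lemma}

\begin{proof}
For $0<\varepsilon<1$ put $f_\varepsilon(\mathbf z)=f((1-\varepsilon)\mathbf z)\prod_j\sinc(\varepsilon z_j)$. This function has type at most $\pi$ in each variable and lies in $L^2$ by (i). Moreover $\|f_\varepsilon\|_q\le(1-\varepsilon)^{-d/q}\|f\|_q$, and $f_\varepsilon\to f$ pointwise as $\varepsilon\to0$. Apply the hypothesis to $f_\varepsilon$ and pass to the limit.
\end{proof}

The next proof is Schur's test applied to a kernel of de la Vall\'ee Poussin type. Reproducing a bandlimited function by convolution in order to bound its values is a familiar method; compare the large sieve of Donoho and Logan \cite{DL}. What matters here is the value of the constant.

\begin{theorem}\label{pp}
Every $f\in B^q_{\boldsymbol\pi,d}$ satisfies
\[
\sum_{\mathbf n\in\mathbb Z^d}|f(\mathbf n)|^q\le\mathfrak D_q^{\,d}\,\|f\|_q^q,
\qquad \mathfrak D_q:=2\Big(\frac4\pi\Big)^{q-1}.
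\]
\end{theorem}

\begin{proof}
By Lemma~\ref{red}, applied to the $q$--th roots of finite partial sums, we may assume $f\in B^2_{\boldsymbol\pi,d}$. Let
\[
K(t):=2\cos(\pi t)\sinc^2t,\qquad \mathbf K(\mathbf t):=K(t_1)\cdots K(t_d).
\]
From \eqref{one} we obtain
\begin{equation}\label{kernel}
\sum_{n\in\mathbb Z}|K(n-t)|=2|\cos\pi t|\le2,\qquad
\|K\|_1=\int_0^12|\cos\pi t|\dd t=\frac4\pi.
\end{equation}
Since $\int_{\mathbb R}e^{-it\xi}\sinc^2t\dd t=1-|\xi|/(2\pi)$ for $|\xi|\le2\pi$, we have
\[
\int_{\mathbb R}e^{-it\xi}K(t)\dd t=\Big(1-\frac{\pi-\xi}{2\pi}\Big)+\Big(1-\frac{\pi+\xi}{2\pi}\Big)=1
\qquad(|\xi|\le\pi).
\]
Thus $f=f*\mathbf K$ by (ii) and Fubini's theorem, and H\"older's inequality yields
\[
|f(\mathbf n)|^q\le\|\mathbf K\|_1^{q-1}\int_{\mathbb R^d}|f(\mathbf t)|^q\,|\mathbf K(\mathbf n-\mathbf t)|\dd\mathbf t .
\]
Sum over $\mathbf n$ and use \eqref{kernel} in each coordinate.
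\end{proof}

\begin{lemma}\label{gain}
For every $d\in\mathbb N$ we have $(3/2)^q\,\mathfrak D_q^{\,d}<\mathfrak B_{d,q}$.
\end{lemma}

\begin{proof}
As $e^{\pi/2}-1>3.8>3\pi^2/8$, we have $\int_0^1e^{\pi t/2}\dd t>3\pi/4$. By Jensen's inequality and $\pi/2>4/\pi$,
\[
\mathfrak B_{1,q}=\frac4\pi\int_0^1e^{q\pi t/2}\dd t>\frac4\pi\Big(\frac{3\pi}4\Big)^q
=\Big(\frac32\Big)^q\,2\Big(\frac\pi2\Big)^{q-1}>\Big(\frac32\Big)^q\mathfrak D_q .
\]
Now raise to the power $d$ and use $(3/2)^{qd}\ge(3/2)^q$.
\end{proof}

\section{\bf Upper bounds for $\sum|\sinc(x-n)|^p$ and its tails}

Both of the following estimates are elementary. The first is known (see \cite[Theorem~2]{OP}, where it is traced to \cite{Hig,Li}), and we include its proof for completeness. A tail estimate like the second is used for irregular nodes in \cite{OP11}.

\begin{theorem}\label{crude}
For $p>1$, $N\in\mathbb N$ and $x\in\mathbb R$,
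\[
\sum_{n\in\mathbb Z}|\sinc(x-n)|^p\le\mathfrak C_p,\qquad
\mathfrak h_{p,N}(x)\le2\Big(\frac3\pi\Big)^p\lambda(p;N).
\]
\end{theorem}

\begin{proof}
We use $|\sinc t|\le\min\{1,1/(\pi|t|)\}$. For $p\ge2$ the first estimate follows from \eqref{one}. For $p<2$, list the integers as $n_0,n_1,\dots$ in order of nondecreasing distance from $x$. The $m+1$ integers $n_0,\dots,n_m$ lie in an interval of length $2|x-n_m|$, so $|x-n_m|\ge m/2$. The sum is therefore at most $1+(2/\pi)^p\sum_{m\ge1}m^{-p}$, and $\sum_{m\ge1}m^{-p}\le p/(p-1)$.

For each integer $k\ge N$, exactly two integers $n$ satisfy $k<|x-n|\le k+1$. For both of them
\[
|\sinc(x-n)|\le\frac1{\pi k}\le\frac3{\pi(2k+1)} .
\]
Summing the $p$--th powers gives the second estimate.
\end{proof}

The main theorem uses nothing further from this section. However, the sharp tail inequality \cite[Theorem~4]{OP} is of independent interest, and it too has a short proof. The pairing of terms below comes from \cite{OP}. For $p=2$, Gijswijt and van Neerven \cite[Lemma~1.4]{GN} treat such a pair by logarithmic differentiation. A hyperbolic substitution makes this work in the whole range.

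\begin{theorem}[Olenko--Pog\'any]\label{sharp}
Let $N\in\mathbb N$ and $1<p\le\pi^2(N+1/2)^2-1$. Then
\[
\mathfrak h_{p,N}(x)\le\mathfrak h_{p,N}(1/2)=2\Big(\frac2\pi\Big)^p\lambda(p;N)\qquad(x\in\mathbb R).
\]
\end{theorem}

\begin{proof}
The function $\mathfrak h_{p,N}$ is even, has period $1$ and vanishes on $\mathbb Z$. So let $x=1/2+z$ with $0\le z<1/2$. Then $\mathfrak h_{p,N}(x)=\pi^{-p}\sum_a\psi_a(z)$, where $a$ runs through $N+1/2,N+3/2,\dots$ and
\[
\psi_a(z):=\cos^p(\pi z)\big((a-z)^{-p}+(a+z)^{-p}\big).
\]
Write $z=a\tanh t$. Then $a\pm z=e^{\pm t}\sqrt{a^2-z^2}$, so that
\[
\psi_a(z)=\frac{2\cos^p(\pi z)\cosh(pt)}{(a^2-z^2)^{p/2}},\qquad
\frac{{\rm d}t}{{\rm d}z}=\frac a{a^2-z^2}.
\]
By concavity, $\tanh(pt)\le p\tanh t$. Since $p+1\le\pi^2a^2$ and $a\ge1$, for $0<z<1/2$ we get
\begin{align*}
\frac{\psi_a'(z)}{p\,\psi_a(z)}+\pi\tan\pi z
&=\frac{z+a\tanh(pt)}{a^2-z^2}\\
&\le\frac{(p+1)z}{a^2-z^2}\le\frac{\pi^2z}{1-z^2}\le\pi\tan\pi z .
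\end{align*}
The last step holds because $\pi z\cot\pi z=1-\sum_{k\ge1}2z^2/(k^2-z^2)\le1-z^2$. Hence $\psi_a(z)\le\psi_a(0)=2a^{-p}$, and summation over $a$ completes the proof.
\end{proof}

\section{\bf Truncation error bound without decay assumptions}

We now combine Theorems~\ref{pp} and~\ref{crude}. The use of H\"older's inequality and the splitting by coordinates are as in \cite{OP}.

\begin{theorem}\label{main}
Let $d\in\mathbb N$, $\mathbf N\in\mathbb N^d$, $1<q<\infty$ and $f\in B^q_{\boldsymbol\pi,d}$. Then
\begin{equation}\label{result}
\|T_{\mathbf N,d}(f;\cdot)\|_\infty\le\theta_{d,q}\,C(\mathbf N,d,q)\,\|f\|_q,
\qquad
\theta_{d,q}:=\frac32\Big(\frac{\mathfrak D_q^{\,d}}{\mathfrak B_{d,q}}\Big)^{1/q}<1 .
\end{equation}
In particular, \eqref{target} holds whether or not \eqref{range} does.
\end{theorem}

\begin{proof}
Lemma~\ref{gain} says that $\theta_{d,q}<1$. Fix $\mathbf x\in\mathbb R^d$. The error at $\mathbf x$ involves finitely many values of $f$, so by Lemma~\ref{red} we may assume $f\in B^2_{\boldsymbol\pi,d}$. Then \eqref{wks}, H\"older's inequality and Theorem~\ref{pp} give
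\[
|T_{\mathbf N,d}(f;\mathbf x)|\le
\Big(\sum_{\mathbf n\notin\mathfrak J_{\mathbf x}}|S(\mathbf x,\mathbf n)|^p\Big)^{1/p}\mathfrak D_q^{\,d/q}\,\|f\|_q .
\]
If $\mathbf n\notin\mathfrak J_{\mathbf x}$, then $|x_j-n_j|>N_j$ for some $j$. Letting the other coordinates run over all of $\mathbb Z$, we obtain from Theorem~\ref{crude}
\begin{equation}\label{split}
\sum_{\mathbf n\notin\mathfrak J_{\mathbf x}}|S(\mathbf x,\mathbf n)|^p
\le\mathfrak C_p^{d-1}\sum_{j=1}^d\mathfrak h_{p,N_j}(x_j)
\le2\Big(\frac3\pi\Big)^p\mathfrak C_p^{d-1}\sum_{j=1}^d\lambda(p;N_j).
\end{equation}
Consequently
\[
|T_{\mathbf N,d}(f;\mathbf x)|\le\frac32\cdot\frac{2^{1+1/p}}\pi\,\mathfrak C_p^{(d-1)/p}\,\mathfrak D_q^{\,d/q}
\Big(\sum_{j=1}^d\lambda(p;N_j)\Big)^{1/p}\|f\|_q ,
\]
which is \eqref{result} in view of \eqref{const}.
\end{proof}

\begin{corollary}
If, in addition, \eqref{range} holds, then $\theta_{d,q}$ in \eqref{result} can be replaced by $\frac23\theta_{d,q}$.
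\end{corollary}

\begin{proof}
Condition \eqref{range} is equivalent to $p\le\pi^2(\widetilde N+1/2)^2-1$. Use Theorem~\ref{sharp} in the last step of \eqref{split}.
\end{proof}

\section{\bf Final remarks}

\noindent{\sf A.} The proof of Theorem~\ref{main} does not locate the maximum of $\mathfrak h_{p,N}$. Nor does it quote the Plancherel--P\'olya inequality, Nikolski\u{\i}'s inequality of different dimensions or the WKS formula for $q\ne2$, all of which are used in \cite{OP}. Beyond (i), (ii) and elementary Fourier analysis, it rests on the two identities in \eqref{kernel} and on $|\sinc t|\le\min\{1,1/(\pi|t|)\}$.

\smallskip
\noindent{\sf B.} For fixed $N$ and large $p$, the point $x=1/2$ is a local minimum of $\mathfrak h_{p,N}$ \cite[Theorem~3]{OP}. Thus some restriction on $p$ is necessary in Theorem~\ref{sharp}. Theorem~\ref{main} shows that the truncation error bound does not inherit it.

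\smallskip
\noindent{\sf C.} The constants in Theorems~\ref{pp} and~\ref{main} are not claimed to be optimal. For example, $\mathfrak D_2=8/\pi$, whereas Parseval's identity gives $1$. For $d=1$, Lubinsky \cite{Lub} showed that the best Plancherel--P\'olya constants coincide with the best Marcinkiewicz--Zygmund constants. The problem of the sharp constant in \eqref{target} for $q\ne2$, posed in \cite{OP}, is not settled here.

\end{document}
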